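\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\sT}{\mathscr T}
\newcommand{\sW}{\mathscr W}
\newcommand{\sL}{\mathscr L}
\newcommand{\sP}{\mathscr P}
\newcommand{\sU}{\mathscr U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\tX}{\widetilde X}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Learning Where to Sample:\\ The Measurement Complexity of Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

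\begin{document}
\maketitle

\begin{abstract}
We determine how many point evaluations functional linear regression requires when the covariance is unknown and the learner chooses where each curve is observed. For $N$ curves and $Nm$ evaluations, we find the mini-max rate over all sequential sampling strategies, both in the Sobolev norm and in prediction. We also find the rates when no curve may receive more than $m$ evaluations, and when the points must be chosen without seeing the data. With exact evaluations, the three resulting sampling thresholds are different powers of $N$. The upper bounds are attained by spectral algorithms on nested grids learned from pilot curves. They hold in every dimension and use only eigenvalue decay and bounded kurtosis of the covariate. Its trajectories need not be continuous, and its covariance need not be aligned with the kernel. The lower bounds allow the points to depend on all responses and all earlier evaluations. Apart from one boundary value of a parameter, the bounds match up to constants, at every level of measurement error.
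\end{abstract}

\section{Introduction}

Functional data analysis treats curves and images as single observations, although only finitely many values of each can be recorded. When these values are costly, one wants to know how few suffice and where they should be taken. We study this question for the functional linear model
\begin{equation}\label{model}
Y=\int_{\sT}\beta_0(t)X(t)\,dt+\epsilon,\qquad \sT=[0,1]^d,
\end{equation}
where the slope $\beta_0$ belongs to the Sobolev space $\sW=\sW^{\alpha,2}(\sT)$ with $\alpha>d/2$.

The theory for $N$ fully observed curves is well developed \cite{CY,GSS}. Under a source condition of order $\theta$ and an eigenvalue decay $j^{-1/p}$, the squared Sobolev error has the mini-max rate $N^{-2\theta/(1+2\theta+p)}$. Liu and Shi \cite{LS} consider $d=1$ and covariates with trajectories in $\sW$, observed exactly on a common grid of about $m$ points. They give this rate for distributed spectral algorithms under the condition
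\begin{equation}\label{LScond}
m\ge N^{\frac{2+2\theta}{(2\alpha-1)(1+2\theta+p)}}.
\end{equation}
Their lower bound concerns fully observed curves, so it does not say how many evaluations are needed. Recent mini-max results for discrete observations, such as \cite{YY}, take the sampling design as given.

This paper optimizes over the design as well as the estimator, with the covariance unknown. Put $a=2\alpha/d$, and suppose that the covariance eigenvalues are $O(j^{-b})$. We prove that, with exact evaluations, the rate for fully observed curves is attainable from $Nm$ evaluations \emph{if and only if} $m\gtrsim N^{e/(1+2\theta+p)}$, where $e$ is given in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Strategy & Restriction & $e$\\
\midrule
passive & points are chosen without seeing the data & $1-p$\\
capped & no curve receives more than $m$ evaluations & $(1-p)/b$\\
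free & none & $(1-p\min\{a,b\})/b$\\
\bottomrule
\end{tabular}
\caption{Exponents of the sampling thresholds.}\label{tab}
\end{table}

Learning the points therefore divides the exponent by $b$, and unequal allocation among the curves gains a further power of $N$. Neither gain requires smooth trajectories. For the Sobolev covariates of \cite{LS}, the last two rows are sharp with $b=(1+p)/(2p)$. In particular, $N^{1/4}$ evaluations per curve always suffice there, whereas the exponent in \eqref{LScond} is unbounded as $\alpha\downarrow1/2$.

Section~\ref{sec:prelim} defines the strategies and the algorithm. Section~\ref{sec:main} states the assumptions and theorems, and Section~\ref{sec:disc} compares them with earlier work. The proofs are in Section~\ref{sec:proofs} and the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notations}

We equip $\sW$ with any inner product $\langle\cdot,\cdot\rangle$ whose norm $\|\cdot\|$ is equivalent to the standard one. The unanchored inner product used in \cite{LS} is an example. Let $\cK$ be the reproducing kernel, $\cK_t=\cK(\cdot,t)$, and $\cL_{\cK}f=\int_{\sT}\cK_tf(t)\,dt$. Define
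\[
Z=\cL_{\cK}X,\qquad T=\EE[Z\otimes Z],\qquad T_\lambda=T+\lambda I .
\]
Then \eqref{model} reads $Y=\langle Z,\beta_0\rangle+\epsilon$. If $\cL_{\mathcal C}$ is the covariance operator of $X$ on $\sL^2(\sT)$, the operator $T$ on $\sW$ is unitarily equivalent to $\cL_{\cK}^{1/2}\cL_{\mathcal C}\cL_{\cK}^{1/2}$. We write $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of $T$ and $\gamma_1\ge\gamma_2\ge\cdots$ for those of $\cL_{\mathcal C}$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Throughout, $a=2\alpha/d>1$.

Constants in $\lesssim$ and $\asymp$ may depend on $\sW$, the filter function, the failure probability $\delta$, and the parameters $b,p,\theta,R,\kappa,\rho,\sigma$ of Section~\ref{sec:main}. They never depend on $N$, $m$, $\lambda$ or the measurement error level $\varsigma$.

\subsection{Sampling Strategies}

Let $(X_i,Y_i)_{i=1}^N$ be independent copies of $(X,Y)$, and let $m\ge2$ be an integer. The responses are known to the learner. An \emph{evaluation} at $(i,t)$ returns $X_i(t)$ plus a fresh measurement error, which may be zero.

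\begin{definition}[sampling strategies]
A \emph{free} strategy makes at most $Nm$ evaluations in succession. Each pair $(i,t)$ is a measurable function of the responses, the earlier evaluations and an independent source of randomness. The strategy is \emph{capped} if it makes at most $m$ evaluations of each curve. It is \emph{passive} if the pairs depend on the source of randomness alone.
\end{definition}

Common grids and independent random designs are passive. An estimator $\hat\beta\in\sW$ may use everything that the strategy has seen. Its error is
\[
\cE_r(\hat\beta)=\|T^r(\hat\beta-\beta_0)\|^2,\qquad 0\le r\le 1/2,
\]
with $T^0=I$. Thus $\cE_0$ is the squared Sobolev error and $\cE_{1/2}$ is the excess prediction risk.

\subsection{Filter Functions}

A family $\Psi_\lambda:[0,\infty)\to\mathbb R$ is a filter function with qualification $\nu_\Psi$ if, uniformly in $x\ge0$ and $0<\lambda\le1$,
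\[
(x+\lambda)|\Psi_\lambda(x)|\lesssim1,\qquad |1-x\Psi_\lambda(x)|\,x^\tau\lesssim\lambda^\tau\quad(0\le\tau\le\nu_\Psi).
\]
Iterated Tikhonov regularization and gradient flow provide any prescribed qualification. We set $\Psi_\lambda(x)=0$ for $x<0$, since our empirical operator need not be positive.

\subsection{Spectral Algorithms on Learned Grids}\label{sec:alg}

The algorithm has parameters $\lambda,\delta\in(0,1]$, integers $0\le s_0\le L$, and positive integers $k,w,\ell,N_{s_0},\dots,N_L$. Let $D=\lceil2^{b+2}\rceil$ and $m_s=2(D+1)2^s$, and let $C_\rho\ge1$ be the constant of Lemma~\ref{lem:oliveira}.

\emph{Step 1: candidate points.} Draw a set $G$ of $k$ independent uniform points of $\sT$, and let $\nu$ be the uniform probability on $G$. Split $G$ into $B=\lceil k/w\rceil$ blocks of at most $w$ points. Each curve is evaluated at most once at each $t\in G$, and $\tX(t)$ denotes the value returned. A \emph{sweep of size $n$ for $P\subset G$} takes $n$ new pilot curves for each block and evaluates them on $P$ and on that block. For each $t$ in the block, it then regresses $\tX(t)$ on $(\tX(u))_{u\in P}$ by least squares.

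\emph{Step 2: nested grids.} Put $P_0=\emptyset$. For $s=1,\dots,L$, make a sweep of size $\lceil C_\rho(m_s+b+1)\rceil$ for $P_{s-1}$, and let $\hat v(t)$ be the mean squared residual at $t$. Obtain $P_s$ by adding to $P_{s-1}$ two sets of independent draws from $G$:
\begin{itemize}
\item $D2^s$ points with probabilities proportional to $\hat v$ (none if $\hat v\equiv0$);
\item $2^s$ points with distribution $\nu$.
\end{itemize}
Then $|P_s|<m_s$.

\emph{Step 3: calibration.} If $L\ge1$, make a sweep of size $\lceil C_\rho(m_L+\log(2B/\delta))\rceil$ for $P_L$. From its data compute, for every $s\le L$ and $t\in G$, the least squares predictor $\hat X_s(t)$ of $\tX(t)$ from the values on $P_s$. Put $\hat X_0=0$.

\emph{Step 4: estimation.} For a new curve put $Z_{s_0}=0$ and
\begin{align*}
Z_s&=\int\cK_t\hat X_s(t)\,d\nu(t)\qquad(s_0<s\le L),\\
Z_{L+1}&=\int\cK_t\hat X_L(t)\,d\nu(t)+\frac1\ell\sum_{j=1}^\ell\cK_{u_j}\big(\tX(u_j)-\hat X_L(u_j)\big),
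\end{align*}
where $u_1,\dots,u_\ell$ are drawn from $\nu$, independently for each curve. Define $Z'_{L+1}$ in the same way from a second independent batch of $\ell$ points, and put $Z'_s=Z_s$ for $s\le L$. Take disjoint groups of $N_{s_0},\dots,N_L$ new curves, and let $\hat\EE_s$ denote the average over group $s$. Set
\begin{equation}\label{est}
\begin{gathered}
\hat T=\sum_{s=s_0}^L\hat\EE_s\Big[\tfrac12\big(Z_{s+1}\otimes Z'_{s+1}+Z'_{s+1}\otimes Z_{s+1}\big)-Z_s\otimes Z_s\Big],\\
\hat g=\sum_{s=s_0}^L\hat\EE_s\big[Y(Z_{s+1}-Z_s)\big],\qquad
\hat\beta=\Psi_\lambda(\hat T)\hat g .
\end{gathered}
\end{equation}
A curve in group $s<L$ is evaluated only on $P_{s+1}$. A curve in group $L$ is evaluated on $P_L$ and at no more than $2\ell$ further points. Since $\hat T$ and $\hat g$ are sums over curves, they can be accumulated on any number of machines without changing $\hat\beta$.

\section{Main Results}\label{sec:main}

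\subsection{Assumptions}

Fix $R,\kappa,\sigma>0$, $\rho\ge3$, $\theta\ge0$ and $p>0$. Let $0\le\varsigma\le1$.

\begin{assumption}[regularity of the slope]\label{A1}
$\beta_0=T^\theta g_0$ for some $g_0\in\sW$ with $\|g_0\|\le R$.
\end{assumption}

\begin{assumption}[noise]\label{A2}
The noise $\epsilon$ is centered and independent of $X$, and $\EE\epsilon^2\le\sigma^2$. The measurement errors are independent of all other variables. They are independent copies of a centered variable $\epsilon'$ with $\EE\epsilon'^2\le\varsigma^2$ and $\EE\epsilon'^4\le\rho(\EE\epsilon'^2)^2$.
\end{assumption}

\begin{assumption}[moments and capacity]\label{A3}
$X$ is a centered, measurable, second-order process with $\EE\|X\|_{\sL^2}^2<\infty$. Every $\xi$ in the closed linear span $\mathscr X\subset\sL^2(\PP)$ of the variables $X(t)$ and $\int fX$, $f\in\sL^2(\sT)$, satisfies $\EE\xi^4\le\rho(\EE\xi^2)^2$. Moreover, $\mu_j\le\kappa^2j^{-1/p}$ for all $j$.
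\end{assumption}

We use either of two regularity conditions on the covariate.

\begin{assumption}[regularity of the covariate I]\label{A4}
$\sum_{j\ge J}\gamma_j\le\kappa^2J^{1-b}$ for all $J\ge1$.
\end{assumption}

\begin{assumption}[regularity of the covariate II]\label{A5}
$X$ takes values in $\sW$, and $\EE\|X\|^2\le\kappa^2$.
\end{assumption}

For $b>1$ and $p\le1/(a+b)$, let $\sP_{\rm I}$ be the class of distributions satisfying Assumptions \ref{A1}--\ref{A4}. For $p\le1/(2a+1)$, let $\sP_{\rm II}$ be the class satisfying Assumptions \ref{A1}--\ref{A3} and \ref{A5}. For this class we \emph{define}
\[
b=\frac{1+p}{2p},
\]
so that $b\ge a+1$ and again $p\le1/(a+b)$. When $d=1$ and $\varsigma=0$, the class $\sP_{\rm II}$ is the model of \cite[Theorem 2]{LS}, with the constants fixed. The restrictions on $p$ lose no generality; see Section~\ref{sec:assump}.

The rates are expressed through
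\[
q=\frac1b+p\Big(1-\frac ab\Big)_+,\qquad
\lambda_0=N^{-\frac1{1+2\theta+p}}+\Big(\frac{\varsigma^2}{Nm}\Big)^{\frac1{2+2\theta}},
\]
and the three quantities
\begin{equation}\label{rates}
\lambda_{\rm free}=\lambda_0+(Nm)^{-\frac1{1+2\theta+q}},\quad
\lambda_{\rm cap}=\lambda_0+(Nm^b)^{-\frac1{2+2\theta}},\quad
\lambda_{\rm pas}=\lambda_0+(Nm)^{-\frac1{2+2\theta}}.
\end{equation}

\subsection{Mini-max Lower Bounds}

\begin{theorem}[mini-max lower bound]\label{thm:lower}
Let $\star\in\{{\rm free},{\rm cap}\}$ and $\sP\in\{\sP_{\rm I},\sP_{\rm II}\}$, or let $\star={\rm pas}$ and $\sP=\sP_{\rm I}$. There is a constant $C$ such that, for all $N\ge1$, $m\ge2$, $\varsigma\in[0,1]$, $r\in[0,1/2]$ and $\eta>0$,
\[
\inf\ \sup_{\sP}\ \PP\Big\{\cE_r(\hat\beta)\ge\eta\,\lambda_\star^{2\theta+2r}\Big\}\ge1-C\sqrt\eta .
\]
The infimum is over all strategies of type $\star$ and all estimators.
\end{theorem}

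\subsection{Upper Bounds}

\begin{theorem}[upper bound]\label{thm:upper}
Let $\star\in\{{\rm free},{\rm cap},{\rm pas}\}$ and $\sP\in\{\sP_{\rm I},\sP_{\rm II}\}$. If $\star={\rm free}$, assume $b\ne a$. Let $\nu_\Psi\ge\lceil\theta\rceil+1/2$ and $\delta\in(0,1)$. There is a constant $C$ with the following property. For all $N\ge1$, $m\ge2$ and $\varsigma\in[0,1]$, some strategy of type $\star$ and some estimator satisfy
\[
\sup_{\sP}\ \PP\Big\{\cE_r(\hat\beta)>C\lambda_\star^{2\theta+2r}\ \text{for some }r\in[0,1/2]\Big\}\le\delta .
\]
They are given by Section~\ref{sec:alg} with $\lambda\asymp\lambda_\star$, unless $\lambda_\star$ exceeds a constant, in which case $\hat\beta=0$.
\end{theorem}

Together the theorems identify the mini-max rate as $\lambda_\star^{2\theta+2r}$ at every confidence level. The condition $b\ne a$ always holds for $\sP_{\rm II}$. Comparing the terms in \eqref{rates} gives the thresholds.

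\begin{corollary}[sampling thresholds]\label{cor}
Let $\varsigma=0$, $\theta+r>0$ and $b\neq a$. Over $\sP_{\rm I}$, the rate $N^{-(2\theta+2r)/(1+2\theta+p)}$ is attainable if and only if $m\gtrsim N^{e/(1+2\theta+p)}$, with $e$ as in Table~\ref{tab}. Over $\sP_{\rm II}$, the same holds for capped and free strategies with
\[
e_{\rm cap}=\frac{2p(1-p)}{1+p},\qquad e_{\rm free}=\frac{2p(1-ap)}{1+p}.
\]
\end{corollary}

Since $8p(1-p)\le(1+p)^2$, both thresholds for $\sP_{\rm II}$ are at most $N^{1/4}$.

\section{Discussions and Comparisons}\label{sec:disc}

\subsection{Discussions on Assumptions \ref{A4} and \ref{A5}}\label{sec:assump}

The eigenvalues of $\cL_{\cK}$ are $O(j^{-a})$, and singular values satisfy $s_{2j-1}(AA')\le s_j(A)s_j(A')$. Assumption~\ref{A4} therefore implies $\mu_j\lesssim j^{-a-b}$. Under Assumption~\ref{A5} we have $T=\cL_{\cK}\EE[X\otimes X]\cL_{\cK}$ on $\sW$, with a trace class middle factor, so $\mu_j\lesssim j^{-2a-1}$. This explains the restrictions on $p$.

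Assumption~\ref{A4} says nothing about eigenfunctions. It allows Brownian motion, which Assumption~\ref{A5} excludes, and also processes with nowhere continuous trajectories. Up to the value of $\kappa$, it is the weaker condition.

\begin{lemma}\label{lem:incl}
Every distribution in $\sP_{\rm II}$ satisfies $\sum_{j\ge J}\gamma_j\lesssim J^{1-b}$ with $b=(1+p)/(2p)$.
\end{lemma}

\begin{proof}
Let $U$ be the residual of $X$ after linear regression on the first $J-1$ principal scores of $Z$. Then $X-U$ lies in a fixed space of dimension less than $J$. Also $\EE\|U\|^2\le\kappa^2$ and $\EE\|\cL_{\cK}U\|^2=\sum_{j\ge J}\mu_j$. Hence
\[
\sum_{j\ge J}\gamma_j\le\EE\|U\|_{\sL^2}^2=\EE\langle U,\cL_{\cK}U\rangle\le\kappa\Big(\sum_{j\ge J}\mu_j\Big)^{1/2}\lesssim J^{(1-1/p)/2}.\qedhere
\]
\end{proof}

\subsection{Comparisons with Related Results}

The bounds of Wang, Zhao, Yu and Willett \cite{WZYW} and of Liu and Shi \cite{LS} control the quadrature error on a given grid through the smoothness of the trajectories. For a numerical comparison, take $d=\alpha=1$, $b=4$, $p=1/6$ and $\theta=1/2$, which covers integrated Brownian motion. Condition \eqref{LScond} asks for $m\ge N^{18/13}$. Over $\sP_{\rm I}$, the passive, capped and free thresholds are $N^{5/13}$, $N^{5/52}$ and $N^{1/13}$.

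The closest mini-max theory is that of Yan and Yao \cite{YY}, for independent random points and a fixed level of measurement error. In their aligned example the prediction threshold is $N^{b/(a+b+1)}$ in our notation, and it grows with $b$. With exact evaluations, $\theta=0$, $b>a$ and $p=1/(a+b)$, our free threshold is $N^{1/(a+b+1)}$, which decreases with $b$. The models differ in the noise and in the class of covariances, so neither result contains the other. Sphabmixay \cite{Sp} treats a noisy regular grid and periodic stationary covariates. Work of Cai and Li, described in \cite{YY2}, gives mini-max rates under trigonometric eigenfunctions. In our setting the eigenfunctions are unknown and arbitrary, and the gap in Table~\ref{tab} shows that the design then has to be learned.

Ji and M\"uller \cite{JM} use pilot data to choose a few observation points for future subjects. Regression with a limited number of observed attributes is studied in finite dimensions in \cite{CSS,HK,KS}. To our knowledge, mini-max rates over sequential designs have not previously been obtained for functional regression with unknown covariance.

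Several of our tools are borrowed. Step 2 is a statistical version of the adaptive sampling of Deshpande, Rademacher, Vempala and Wang \cite{DRVW}; see also randomly pivoted Cholesky \cite{CETW}. Its doubling recursion follows Krieg \cite{Kr}. The telescoping sum \eqref{est} is multilevel Monte Carlo \cite{He,Gi}. Independent batches are used to remove the bias of a product, as in \cite{CSS,HK}, and for $L=0$ our estimator is a variant of the pooling method of \cite{YY}. Lemma~\ref{lem:info} adapts the integration by parts behind the van Trees inequality \cite{GL}. Lemma~\ref{lem:hard}(c) is motivated by Vyb\'iral's quadrature lower bound for trigonometric polynomials \cite{Vy}.

\subsection{Further Discussion}

\noindent\textbf{1. Rounds of measurement.} Our free strategy has a single block, so all pilot curves are evaluated on all of $G$. It thus needs only two rounds of measurement. It also ignores the responses when choosing points. By Theorem~\ref{thm:lower}, further interaction cannot improve the rate.

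\noindent\textbf{2. Measurement error.} The gains require accurate evaluations. The second term of $\lambda_0$ shows exactly how much error can be tolerated. When $\varsigma\asymp1$, the three rates coincide, so passive sampling is then optimal among all sequential strategies over these classes.

\noindent\textbf{3. Remaining questions.} For free strategies with $b=a$, our proof loses logarithmic factors, and we do not know the exact order. The bounds are in probability, and the tuning uses $\theta,p,b,\rho,\varsigma$ and $\delta$. We do not study adaptation to these parameters.

\section{Convergence Analysis}\label{sec:proofs}

\subsection{Deriving Upper Bounds}

By Lemma~\ref{lem:incl} it suffices to treat $\sP_{\rm I}$. Throughout this subsection we assume
\begin{equation}\label{standing}
0<\lambda\le1,\qquad 2^{Lb}\lambda\le1,\qquad 2^{L(b-1)}\varsigma^2\le1,\qquad B=1\ \text{ if }s_0<L .
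\end{equation}
We write $\EE_*$ for the expectation with $G$, the sets $P_s$ and all pilot data held fixed.

Since $\rho\ge3$, a sum of independent centered variables of kurtosis at most $\rho$ has kurtosis at most $\rho$. Call a Hilbert-valued variable \emph{linear} if each of its coordinates is an element of $\mathscr X$ plus a linear combination of the measurement errors on $G$. Applying the Cauchy--Schwarz inequality to each pair of coordinates gives
\begin{equation}\label{product}
\EE_*\big[\|U\|^2\|U'\|^2\big]\le\rho\,\EE_*\|U\|^2\,\EE_*\|U'\|^2\qquad\text{for linear }U,U'.
\end{equation}

Let $\mathsf Q_s$ denote best linear prediction under $\EE_*$ from $(\tX(t))_{t\in P_s}$, and put
\[
e_s=\int\EE_*\big(\tX(t)-\mathsf Q_s\tX(t)\big)^2d\nu(t).
\]
We first show that the learned grids achieve the order of error that Assumption~\ref{A4} gives for principal components.

\begin{lemma}\label{lem:grid}
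For $0\le s\le L$, we have $\EE e_s\le2(\kappa^2+1)2^{s(1-b)}$.
\end{lemma}

\begin{proof}
Clearly $\EE e_0\le\kappa^2+1$. Let $s\ge1$. Let $\xi_j$ be the normalized principal scores of $X$, and restrict the functions $t\mapsto\EE[X(t)\xi_j]$, $j\le2^s$, to $G$. Let $(\psi_j)$ be an orthonormal basis of their span in $\sL^2(\nu)$, and let $\mathsf P$ be the projection onto this span. By Assumption~\ref{A4} and \eqref{standing}, the quantity $\tau_s=\EE_*\|\tX-\mathsf P\tX\|_{\sL^2(\nu)}^2$ satisfies
\[
\EE\tau_s\le\sum_{j>2^s}\gamma_j+\varsigma^2\le(\kappa^2+1)2^{s(1-b)}.
\]

Condition on $G$ and $P_{s-1}$. Put $U=\tX-\mathsf Q_{s-1}\tX$, $v(t)=\EE_*U(t)^2$ and $F=\{t:\hat v(t)<v(t)/2\}$. Least squares minimizes the empirical error, so the conditional mean of $\hat v(t)$ is at most $v(t)$. Lemma~\ref{lem:oliveira}, applied to the values on $P_{s-1}\cup\{t\}$, shows that each $t$ lies in $F$ with conditional probability at most $2^{-b-1}$.

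Now condition also on the sweep. Let $\pi=\hat v/\int\hat v\,d\nu$, and let $u_1,\dots,u_n$ be the $n=D2^s$ points drawn from $\pi\,d\nu$. Define
\[
\hat c_j=\frac1n\sum_{i=1}^n\II_{\{u_i\notin F\}}\frac{U(u_i)\psi_j(u_i)}{\pi(u_i)},
\]
with $\hat c_j=0$ if $\hat v\equiv0$. Each $\hat c_j$ is a linear combination of the values on $P_s$. Hence
\[
e_s\le\EE_*\Big\|U-\sum_j\hat c_j\psi_j\Big\|_{\sL^2(\nu)}^2
=\EE_*\|U-\mathsf PU\|_{\sL^2(\nu)}^2+\sum_j\EE_*\Big(\hat c_j-\int U\psi_j\,d\nu\Big)^2.
\]
The first term is at most $\tau_s$, because $I-\mathsf Q_{s-1}$ is a contraction that commutes with $\mathsf P$.

Off $F$ we have $v\le2\hat v$. In particular, $U(t)=0$ almost surely if $t\notin F$ and $\hat v(t)=0$. So the mean of $\hat c_j$ over the draws is $\int_{F^c}U\psi_j\,d\nu$. By Bessel's inequality, the squared biases contribute at most $\int_Fv\,d\nu$. The variances contribute at most
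\[
\frac1n\sum_j\int_{F^c\cap\{\pi>0\}}\frac{v\psi_j^2}{\pi}\,d\nu\le\frac2D\int\hat v\,d\nu .
\]
Taking expectations and using $2/D\le2^{-b-1}$, we obtain
\[
\EE e_s\le(\kappa^2+1)2^{s(1-b)}+2^{-b}\,\EE e_{s-1}.
\]
The claim follows by induction.
\end{proof}

Define
\[
\bar Z=\int\cK_t\tX(t)\,d\nu(t),\quad \bar T=\EE_*[\bar Z\otimes\bar Z],\quad \Delta=\EE_*\|\bar Z-Z\|^2,\quad \sU_0=\{\Delta\le\lambda\}.
\]
The event $\sU_0$ depends only on $G$. Given $X$, the variable $\bar Z$ is an average of $k$ independent terms with mean $Z$. Since $\sup_t\|\cK_t\|<\infty$, this gives $\EE\Delta\lesssim1/k$. As $p<1$, we also have $\Tr(T_\lambda^{-1}T)\lesssim\lambda^{-p}$. Therefore, on $\sU_0$,
\begin{equation}\label{onU0}
\bar T\preceq2T_\lambda,\qquad \EE_*\|T_\lambda^{-1/2}\bar Z\|^2\le2\Tr(T_\lambda^{-1}T)+2\lesssim\lambda^{-p}.
\end{equation}

The exponent $1/a$ in the next lemma is the source of the gain from unequal allocation.

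\begin{lemma}\label{lem:resid}
For $1\le s\le L$, let $\Sigma_s$ be the covariance operator of $\bar Z-\mathsf Q_s\bar Z$ under $\EE_*$. Then
\[
\EE\Tr\Sigma_s\lesssim2^{-sb},\qquad
\EE\big[\II_{\sU_0}\Tr(T_\lambda^{-1}\Sigma_s)\big]\lesssim\min\big\{\lambda^{-p},(2^{sb}\lambda)^{-1/a}\big\}.
\]
\end{lemma}

\begin{proof}
Let $U=\tX-\mathsf Q_{s-1}\tX$, and let $u_1,\dots,u_{2^s}$ be the points of $P_s$ drawn from $\nu$ at stage $s$. The variable
\[
\mathsf Q_{s-1}\bar Z+2^{-s}\sum_i\cK_{u_i}U(u_i)
\]
is a linear function of the values on $P_s$, and its mean over the draws is $\bar Z$. The predictor $\mathsf Q_s\bar Z$ is at least as accurate in every direction. For any fixed orthogonal projection $\Pi$, it follows that
\[
\EE\Tr\big((I-\Pi)\Sigma_s\big)\le2^{-s}\sup_t\|(I-\Pi)\cK_t\|^2\;\EE e_{s-1}.
\]
With $\Pi=0$, Lemma~\ref{lem:grid} gives the first bound. With $\Pi$ from Lemma~\ref{lem:kernel}, we get $\EE\sum_{j>J}\varrho_j\lesssim2^{-sb}J^{1-a}$, where $\varrho_1\ge\varrho_2\ge\cdots$ are the eigenvalues of $\Sigma_s$.

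We have $\Sigma_s\preceq\bar T$. On $\sU_0$, \eqref{onU0} thus gives the bound $\lambda^{-p}$, and also $\Sigma_s+\lambda I\preceq3T_\lambda$. Consequently,
\[
\Tr(T_\lambda^{-1}\Sigma_s)\le3\sum_j\frac{\varrho_j}{\varrho_j+\lambda}\le3J+\frac3\lambda\sum_{j>J}\varrho_j .
\]
Take expectations with $J=\lceil(2^{sb}\lambda)^{-1/a}\rceil$, and recall that $2^{sb}\lambda\le1$.
\end{proof}

The spectral part of the analysis is deterministic. Note that $\|\beta_0\|\le R\kappa^{2\theta}$.

\begin{lemma}\label{lem:spectral}
Let $\nu_\Psi\ge\lceil\theta\rceil+1/2$ and $\Xi=T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2}$. If $\|\Xi\|\le1/2$, then
\[
\|T_\lambda^{1/2}(\hat\beta-\beta_0)\|\lesssim\lambda^{\theta+1/2}+\lambda^{1/2}\|\Xi\|+\|T_\lambda^{-1/2}(\hat g-\hat T\beta_0)\|.
\]
\end{lemma}

\begin{proof}
Put $A=\hat T+\lambda I$ and $\Upsilon=I-\hat T\Psi_\lambda(\hat T)$. Then $\frac12T_\lambda\preceq A\preceq\frac32T_\lambda$, so it suffices to bound $\|A^{1/2}(\hat\beta-\beta_0)\|$. The spectrum of $\hat T$ lies in $[-\lambda/2,\infty)$. Hence $\|A\Psi_\lambda(\hat T)\|\lesssim1$ and $\|A^\tau\Upsilon\|\lesssim\lambda^\tau$ for $0\le\tau\le\nu_\Psi$. In the identity
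\[
\hat\beta-\beta_0=\Psi_\lambda(\hat T)(\hat g-\hat T\beta_0)-\Upsilon\beta_0,
\]
the first term gives the last term of the claim.

For the second term, let $n=\lceil\theta\rceil$ and $f_i=T_\lambda^{-i}\beta_0$. Iterating $f_{i-1}=Af_i+(T-\hat T)f_i$ yields
\[
\beta_0=A^nf_n+\sum_{i=1}^nA^{i-1}(T-\hat T)f_i .
\]
Assumption~\ref{A1} gives $\|f_n\|\le R\lambda^{\theta-n}$, so $\|A^{1/2}\Upsilon A^nf_n\|\lesssim\lambda^{\theta+1/2}$. The $i$th summand contributes at most
\[
\|A^i\Upsilon\|\,\|A^{-1/2}T_\lambda^{1/2}\|\,\|\Xi\|\,\|T_\lambda^{1/2-i}\beta_0\|\lesssim\lambda^{1/2}\|\Xi\|.\qedhere
\]
\end{proof}

Put $V_{s_0}=\lambda^{-p}$ and $V_s=\min\{\lambda^{-p},(2^{sb}\lambda)^{-1/a}\}$ for $s_0<s\le L$. This sequence is nonincreasing and bounded below by one. Define
\[
\varepsilon=\frac1k+\sum_{s=s_0}^L\frac{V_s}{N_s}+\frac{2^{L(1-b)}}{\lambda\ell N_L}.
\]

\begin{proposition}\label{prop}
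Assume \eqref{standing} and $\nu_\Psi\ge\lceil\theta\rceil+1/2$. There is $c_\delta>0$ such that, if $\varepsilon\le c_\delta\lambda$, then with probability at least $1-\delta$,
\[
\|T_\lambda^{1/2}(\hat\beta-\beta_0)\|^2\lesssim\lambda^{1+2\theta}+\varepsilon .
\]
\end{proposition}

\begin{proof}
\emph{Calibration.} Let $\sU_1$ be the event that, for every block in Step 3, the empirical second moment matrix of the values on $P_L$ dominates half of its population version. If $L=0$, let $\sU_1$ be the sure event. Lemma~\ref{lem:oliveira} gives $\PP(\sU_1)\ge1-\delta/2$. On $\sU_1$ the same domination holds for each $P_s\subset P_L$. Let $\sU=\sU_0\cap\sU_1$. For $s_0\le s\le L+1$ put
\[
z_s=\EE_*\|\bar Z-Z_s\|^2,\qquad x_s=\EE_*\|T_\lambda^{-1/2}(\bar Z-Z_s)\|^2+\lambda^{-p}z_s .
\]
There are three cases.
\begin{itemize}
\item For $s=s_0$, we have $\EE z_{s_0}\lesssim1$, and $\EE[\II_{\sU}x_{s_0}]\lesssim V_{s_0}$ by \eqref{onU0}.
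\item For $s_0<s\le L$ there is a single block, so $Z_s$ is the least squares predictor of $\bar Z$. Apply Lemma~\ref{lem:ls} to $\bar Z$ and to $T_\lambda^{-1/2}\bar Z$, and then apply Lemma~\ref{lem:resid}. This gives $\EE[\II_{\sU}z_s]\lesssim2^{-sb}$ and $\EE[\II_{\sU}x_s]\lesssim V_s$. Here we used $\lambda^{-p}2^{-sb}\le V_s$, which follows from $p\le1/a<1$.
\item For $s=L+1$, averaging over the $\ell$ random points gives $z_{L+1}\lesssim\ell^{-1}\int\EE_*(\tX-\hat X_L)^2d\nu$. Lemma~\ref{lem:ls}, applied at each $t\in G$, and Lemma~\ref{lem:grid} give $\EE[\II_{\sU}z_{L+1}]\lesssim2^{L(1-b)}/\ell$. Also $x_{L+1}\le2z_{L+1}/\lambda$.
\end{itemize}
With $z=\sum_{s=s_0}^{L+1}z_s$ and $x=\sum_{s=s_0}^L(x_s+x_{s+1})/N_s$, we conclude that
\begin{equation}\label{xz}
\EE[\II_{\sU}z]\lesssim1,\qquad \EE[\II_{\sU}x]\lesssim\varepsilon .
\end{equation}

\emph{Variance.} Given the curve and its measurement errors, $Z_{L+1}$ and $Z'_{L+1}$ are independent with mean $\bar Z$. The expectations in \eqref{est} therefore telescope:
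\[
\EE_*\hat T=\bar T,\qquad \EE_*\hat g=\bar g:=\EE_*\big[\langle Z,\beta_0\rangle\bar Z\big].
\]
Fix $s$, and put $U=Z_{s+1}-Z_s$ and $U'=Z'_{s+1}-Z_s$. Then
\[
Z_{s+1}\otimes Z'_{s+1}-Z_s\otimes Z_s=U\otimes Z'_{s+1}+Z_s\otimes U'.
\]
Given the two batches of random points, all four factors are linear, so \eqref{product} applies. The two factors of each product depend on no common batch, so the resulting bound still factorizes after averaging over the batches. On $\sU_0$, for $j\in\{s,s+1\}$,
\begin{align*}
\EE_*\|T_\lambda^{-1/2}U\|^2\;\EE_*\|Z_j\|^2&\lesssim(x_s+x_{s+1})z,\\
\EE_*\|T_\lambda^{-1/2}Z_j\|^2\;\EE_*\|U\|^2&\lesssim(\lambda^{-p}+x_j)(z_s+z_{s+1})\le(1+z)(x_s+x_{s+1}),
\end{align*}
and the primed variables have the same moments. By \eqref{product} and Assumption~\ref{A2}, we also have $\EE_*[Y^2\|T_\lambda^{-1/2}U\|^2]\lesssim x_s+x_{s+1}$. The curves are independent, so
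\[
\Omega=\|T_\lambda^{-1/2}(\hat T-\bar T)\|_{\rm HS}^2+\|T_\lambda^{-1/2}(\hat g-\bar g)\|^2
\]
satisfies $\EE_*\Omega\lesssim(1+z)x$ on $\sU_0$.

\emph{Bias.} On $\sU_0$, the Cauchy--Schwarz inequality and \eqref{onU0} give
\begin{gather*}
\|T_\lambda^{-1/2}(\bar T-T)T_\lambda^{-1/2}\|\le2\sqrt{\Delta/\lambda}+\Delta/\lambda\le3\sqrt{\Delta/\lambda},\\
\|T_\lambda^{-1/2}(\bar g-\bar T\beta_0)\|=\big\|\EE_*\big[\langle Z-\bar Z,\beta_0\rangle T_\lambda^{-1/2}\bar Z\big]\big\|\le\sqrt{2\Delta}\,\|\beta_0\|.
\end{gather*}
Hence, on $\sU_0$,
\begin{equation}\label{total}
\lambda\|\Xi\|^2+\|T_\lambda^{-1/2}(\hat g-\hat T\beta_0)\|^2\lesssim\Omega+\Delta .
\end{equation}

Apply Markov's inequality at level $\delta/8$ to each of $\Delta$, $\II_{\sU}z$ and $\II_{\sU}x$, using \eqref{xz}, and conditionally to $\Omega$. If $c_\delta$ is small, the resulting bound $\Delta\lesssim\varepsilon$ implies $\sU_0$. Thus, with probability at least $1-\delta$, the event $\sU$ holds and the right side of \eqref{total} is $O(\varepsilon)$. After decreasing $c_\delta$, we also have $\|\Xi\|\le1/2$ there. Lemma~\ref{lem:spectral} completes the proof.
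\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda=C_*\lambda_\star$, where $C_*$ is a large constant chosen last. If $\lambda>1$, the estimator $\hat\beta=0$ suffices. Otherwise put $\varepsilon_0=c\lambda^{1+2\theta}$ and $k=\lceil1/\varepsilon_0\rceil$, where $c\le1$.

In each case below we obtain $\varepsilon\lesssim\varepsilon_0$ with a constant independent of $c$ and $C_*$. We can therefore fix $c$ so that Proposition~\ref{prop} applies. It gives, simultaneously for all $r\in[0,1/2]$,
\[
\cE_r(\hat\beta)\le\lambda^{2r-1}\|T_\lambda^{1/2}(\hat\beta-\beta_0)\|^2\lesssim\lambda^{2\theta+2r}.
\]
It remains to choose the other parameters and count curves and evaluations. Let $L_*\ge0$ be the largest integer with $2^{L_*b}\lambda\le1$ and $2^{L_*(b-1)}\varsigma^2\le1$. Then $2^{L_*}\le\lambda^{-1/b}\le k$, and
\begin{equation}\label{Lstar}
2^{-L_*b}\lesssim\lambda\qquad\text{or}\qquad2^{L_*(1-b)}\lesssim\varsigma^2 .
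\end{equation}
Steps 2 and 3 use $O\big(B(2^L+\log B)\big)$ pilot curves.

\emph{Free strategies.} Take $w=k$ and $L=L_*$. Let $s_0$ be the largest $s\in\{0,\dots,L\}$ with $2^{sb}\le\lambda^{ap-1}$. For $s_0\le s\le L$ we then have
\[
V_s\lesssim\lambda^{-p}2^{-(s-s_0)b/a}\qquad\text{and}\qquad V_s\le(2^{sb}\lambda)^{-1/a}.
\]
If $b>a$, the first bound and $2^{s_0}\lambda^{-p}\le\lambda^{-q}$ give $2^sV_s\lesssim\lambda^{-q}2^{-(s-s_0)(b/a-1)}$. If $b<a$, the second bound and $2^L\le\lambda^{-1/b}$ give $2^sV_s\le\lambda^{-q}2^{-(L-s)(1-b/a)}$. Put $j_s=\min\{s-s_0,L-s\}$ and $\iota=\frac12\min\{b/a,|1-b/a|\}>0$. In both cases,
\[
V_s\lesssim\lambda^{-p}2^{-2\iota j_s},\qquad 2^sV_s\lesssim\lambda^{-q}2^{-2\iota j_s}.
\]
Choose
\[
N_s=\big\lceil2^{\iota j_s}V_s/\varepsilon_0\big\rceil,\qquad \ell=\big\lceil2^{L(1-b)}/(\lambda V_L)\big\rceil .
\]
Since $\sum_s2^{-\iota j_s}\lesssim1$, we have $\varepsilon\lesssim\varepsilon_0$. The number of curves is of order at most $2^L+\sum_sN_s\lesssim\lambda^{-1-2\theta-p}$. By \eqref{Lstar} and $q\ge1/b$, the number of evaluations is of order at most
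\[
2^Lk+\sum_s2^sN_s+\ell N_L\lesssim\frac{\lambda^{-q}+2^{L(1-b)}/\lambda}{\varepsilon_0}
\lesssim\lambda^{-1-2\theta-q}+\varsigma^2\lambda^{-2-2\theta}.
\]
For large $C_*$ these counts are at most $N$ and $Nm$.

\emph{Capped strategies.} Take $w=\lfloor m/2\rfloor$ and $\ell=\max\{1,\lfloor m/4\rfloor\}$. Let $L$ be the largest integer in $\{1,\dots,L_*\}$ with $m_L\le m/2$, or $L=0$ if there is none. Put $s_0=L$. No curve is then evaluated more than $m$ times. Choose
\begin{equation}\label{NL}
N_L=\Big\lceil\Big(\lambda^{-p}+\frac{2^{L(1-b)}}{\lambda\ell}\Big)\Big/\varepsilon_0\Big\rceil,
\end{equation}
so that $\varepsilon\le2\varepsilon_0$. If $L<L_*$, then $2^L\asymp m$. If $L=L_*$, then \eqref{Lstar} holds and $2^L\lesssim\ell$. In either case,
\[
2^{L(1-b)}/\ell\lesssim m^{-b}+\varsigma^2/m+\lambda .
\]
The number of pilot curves is $O(k\log(2k))=O(\lambda^{-1-2\theta-p})$. The total number of curves is thus of order at most
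\[
\lambda^{-1-2\theta-p}+(m^{-b}+\varsigma^2/m)\lambda^{-2-2\theta},
\]
and it is at most $N$ for large $C_*$.

\emph{Passive strategies.} Take $s_0=L=0$, $w=k$, $\ell=\lfloor m/2\rfloor$ and $N_0$ as in \eqref{NL}. There are no pilot curves, and the points do not depend on the data. We have $N_0\lesssim\lambda^{-1-2\theta-p}+\lambda^{-2-2\theta}/m$, so $N_0\le N$ for large $C_*$.
\end{proof}

\subsection{Establishing Lower Rates}

In this subsection $X$ is Gaussian, and the measurement errors are Gaussian or zero. The noise $\epsilon$ is logistic with variance $\sigma^2$. Its density $h$ satisfies
\begin{equation}\label{logistic}
|h'|+|h''|\lesssim h,
\end{equation}
and convolution with any probability measure preserves this inequality. The bounded score prevents a strategy from gaining by selecting curves with extreme responses.

For a deterministic finite list $P$ of points, let $T_P$ be the covariance operator of the conditional mean of $Z$ given the evaluations at $P$. Thus $0\preceq T_P\preceq T$. Given a strategy, let $P_i$ be the random list of all points at which curve $i$ is evaluated. Then $T_{P_i}$ denotes the value of the map $P\mapsto T_P$ at $P_i$.

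\begin{lemma}\label{lem:info}
Let $0<\lambda\le1$, and let $\Pi$ project onto the span of $J$ orthonormal eigenvectors of $T$ whose eigenvalues are $\asymp\lambda$. Suppose that a strategy satisfies
\begin{equation}\label{infocond}
\EE\sum_{i=1}^N\Tr(\Pi T_{P_i})+N\lambda^2\lesssim J^2\lambda^{-2\theta}
\end{equation}
for every slope in $\operatorname{ran}\Pi$ that obeys Assumption~\ref{A1}. Then, for every estimator and every $\eta>0$, one of these slopes satisfies $\PP\{\cE_r(\hat\beta)<\eta\lambda^{2\theta+2r}\}\lesssim\sqrt\eta$.
\end{lemma}

\begin{proof}
Fix such a slope $\beta$. Let $\mathcal D$ denote everything seen by the strategy. The score of the fully observed pair $(X_i,Y_i)$ is $S_i=-(h'/h)(\epsilon_i)\Pi Z_i$. Put $M_i=\EE[S_i\mid\mathcal D]$. We first prove that
\begin{equation}\label{fisher}
\EE\Big\|\sum_iM_i\Big\|^2\lesssim J^2\lambda^{-2\theta}.
\end{equation}

Reveal the external randomness first, then the responses one by one, and then the evaluations one by one. Each query is determined by the past. By induction and Bayes' formula, the pairs $(X_i,Y_i)$ are conditionally independent at every time, and each has the conditional law that it would have if its points had been fixed in advance. The martingales $\EE[S_i\mid\text{past}]$ start at zero, and at most one of them changes at each step. They are therefore orthogonal, and $\EE\|\sum_iM_i\|^2=\sum_i\EE\|M_i\|^2$.

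Fix $i$ and drop it from the notation. Let $\hat Z$ be the Gaussian conditional mean of $Z$ given its evaluations, computed with the points held fixed and without using $Y$. Given $\mathcal D$, the law of $U=Z-\hat Z$ is $N(0,T-T_P)$ reweighted by $h(y-\langle U,\beta\rangle)$, where $y=Y-\langle\hat Z,\beta\rangle$. Let $\tilde h$ be the convolution of $h$ with $N(0,\langle(T-T_P)\beta,\beta\rangle)$. Gaussian integration by parts gives
\[
M=-\frac{\tilde h'(y)}{\tilde h(y)}\,\Pi\hat Z+\frac{\tilde h''(y)}{\tilde h(y)}\,\Pi(T-T_P)\beta .
\]
We have $\beta=\Pi\beta$, $\|\beta\|\lesssim1$ and $0\preceq\Pi(T-T_P)\Pi\preceq\Pi T\Pi$. So \eqref{logistic} gives $\|M\|\lesssim\|\Pi\hat Z\|+\lambda$.

Orthonormalize the successive evaluations of this curve under their Gaussian law, skipping those that are determined by earlier ones. This gives innovations $\zeta_j$ and vectors $u_j$ with
\[
\hat Z=\sum_ju_j\zeta_j,\qquad T_P=\sum_ju_j\otimes u_j,
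\]
where $u_j$ is known before $\zeta_j$ is revealed. Put $w_j=\langle u_j,\beta\rangle$, so that $\sum_jw_j^2\le\langle T\beta,\beta\rangle\lesssim1$. Given the past, which includes $Y$, the density of $\zeta_j$ at $x$ is proportional to $e^{-x^2/2}h_j(y_j-w_jx)$. Here $y_j$ is known and $h_j$ is a Gaussian convolution of $h$. The logarithmic derivative of the second factor is $O(|w_j|)$, so integration by parts gives
\[
|\EE[\zeta_j\mid\text{past}]|\lesssim|w_j|,\qquad \EE[\zeta_j^2\mid\text{past}]\lesssim1.
\]
Split $\Pi\hat Z$ into its martingale part and its drift. The martingale part has second moment $\lesssim\EE\sum_j\|\Pi u_j\|^2$. By the Cauchy--Schwarz inequality, the drift has squared norm $\lesssim\sum_j\|\Pi u_j\|^2\sum_jw_j^2$. Hence $\EE\|\Pi\hat Z\|^2\lesssim\EE\Tr(\Pi T_P)$, and \eqref{fisher} follows from \eqref{infocond}.

Now draw $\beta$ from a prior density $\varpi$ on $\operatorname{ran}\Pi$. Its coordinates are independent with density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$, where $\tau=c\lambda^\theta/\sqrt J$. For small $c$, all these slopes obey Assumption~\ref{A1}. Moreover,
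\[
\EE\|\nabla\log\varpi\|^2=\pi^2J/\tau^2\lesssim J^2\lambda^{-2\theta}.
\]
For $\varrho>0$, let $\Phi(x)=x/\sqrt{\|x\|^2+\varrho^2}$ on $\operatorname{ran}\Pi$. Then $\|\Phi\|\le1$ and $\operatorname{div}\Phi\ge0$ everywhere, and $\operatorname{div}\Phi(x)\ge J/(3\varrho)$ for $\|x\|\le\varrho$. The complete data have likelihood $\prod_ih(Y_i-\langle Z_i,\beta\rangle)$, and $\hat\beta$ is a function of these data that does not involve $\beta$. Integrating by parts in $\beta$, we find
\begin{align*}
\frac J{3\varrho}\,\PP\{\|\beta-\Pi\hat\beta\|\le\varrho\}
&\le\EE\operatorname{div}\Phi(\beta-\Pi\hat\beta)\\
&=-\EE\Big\langle\Phi(\beta-\Pi\hat\beta),\ \sum_iS_i+\nabla\log\varpi(\beta)\Big\rangle\lesssim J\lambda^{-\theta}.
\end{align*}
In the last step we replaced $S_i$ by $M_i$, by conditioning on $(\beta,\mathcal D)$, and used \eqref{fisher}. Finally, $\cE_r(\hat\beta)\gtrsim\lambda^{2r}\|\beta-\Pi\hat\beta\|^2$. Take $\varrho$ to be a suitable multiple of $\sqrt\eta\,\lambda^\theta$.
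\end{proof}

We next construct covariates about which every set of points carries little information. The map $\cJ$ of Lemma~\ref{lem:embed} transfers periodic functions to $\sT$, and $(\cJ W)(t)$ is a known multiple of $W(3t)$.

\begin{lemma}\label{lem:hard}
Let $n_1,n_2$ be positive integers, $J=n_1^d$ and $n=Jn_2^d$. Suppose that $n^{-b}J^{-a}\lesssim J^{-1/p}$. There is a centered Gaussian trigonometric polynomial $W$ such that $X=\cJ W$ has the following properties.
\begin{enumerate}
\item[(a)] A fixed positive multiple of $X$ satisfies Assumptions \ref{A3} and \ref{A4}, and also Assumption~\ref{A5} if $b=(1+p)/(2p)$.
\item[(b)] $\mu_1\asymp\mu_J\asymp n^{-b}J^{-a}$.
\item[(c)] For every finite $P$,
$\ \Tr T_P\le\EE\big\|\EE[Z\mid W(3t),\,t\in P]\big\|^2\lesssim n^{-b-1}J^{1-a}|P|$.
\item[(d)] If $n_1=1$, the mean value $\hat W(0)$ has variance $n^{-b}$ and is independent of $W-\hat W(0)$.
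\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=8\lceil n^{(1/p-b)/(2\alpha)}/n_2\rceil$. Since $1/p-b\ge a$, we have
\begin{equation}\label{Lambda}
\Lambda\ge8n_1,\qquad(\Lambda n_2)^{2\alpha}\asymp n^{1/p-b}.
\end{equation}
The set $\mathcal A=\{0,\dots,n_1-1\}^d+\Lambda\{0,\dots,n_2-1\}^d$ has $n$ elements. Let $\Gamma$ be a complex matrix indexed by $\mathcal A\times\mathcal A$ whose entries have independent standard normal real and imaginary parts. With $\omega_0=(2n_1-2,0,\dots,0)$ and $v(t)=(e^{-2\pi\mathrm ij\cdot t})_{j\in\mathcal A}$, define
\[
F(t)=e^{2\pi\mathrm i\omega_0\cdot t}\,v(t)^*\,\Gamma\,v(t),\qquad W=n^{-(b+1)/2}\operatorname{Re}F .
\]
Let $c(\omega)\le n$ count the pairs $(j,j')\in\mathcal A^2$ with $\omega_0+j-j'=\omega$. The Fourier coefficients of $F$ are independent circular Gaussian variables with $\EE|\hat F(\omega)|^2=2c(\omega)$. Hence $W$ is stationary, and
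\[
\sigma_\omega^2:=\EE|\hat W(\omega)|^2=n^{-b}\,\frac{c(\omega)+c(-\omega)}{2n}\le n^{-b}.
\]
This gives (d), since $c(0)=n$ when $n_1=1$. Write $[\omega]=1+|\omega|_\infty$. By Lemma~\ref{lem:embed} and the min-max principle, $(\mu_j)$ is comparable to the decreasing rearrangement of $(\sigma_\omega^2[\omega]^{-2\alpha})_{\omega\in\mathbb Z^d}$.

The frequencies present in $W$ are $\pm(\omega_0+x+\Lambda y)$ with $|x|_\infty<n_1$ and $|y|_\infty<n_2$. All of them satisfy $[\omega]\ge n_1$. We have $[\omega]\le3n_1$ if $y=0$, and $[\omega]\asymp\Lambda|y|_\infty$ otherwise. At least $J$ frequencies have $y=0$ and $|x|_\infty\le n_1/2$, and these satisfy $\sigma_\omega^2\ge2^{-d-1}n^{-b}$. This proves (b).

For $1\le l\le n_2$, there are $O(Jl^d)$ frequencies with $|y|_\infty<l$. By \eqref{Lambda} and $2\alpha\le d/p$, all the others satisfy
\[
\sigma_\omega^2[\omega]^{-2\alpha}\lesssim n^{-1/p}(n_2/l)^{2\alpha}\le(Jl^d)^{-1/p}.
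\]
Together with $\mu_1\lesssim J^{-1/p}$, this gives $\mu_j\lesssim j^{-1/p}$ for all $j$. The covariance of $X$ has rank $O(n)$ and trace $O(n^{1-b})$, which gives Assumption~\ref{A4} up to a constant. Also
\[
\EE\|X\|^2\lesssim n^{1-b}(\Lambda n_2)^{2\alpha}\asymp n^{1+1/p-2b},
\]
which is bounded when $b=(1+p)/(2p)$. This proves (a).

For (c), the first inequality holds because the values $W(3t)$ determine the values $X(t)$. Let $Q$ be the orthogonal projection of $\mathbb C^n$ onto the span of $v(3t)$, $t\in P$. The values $W(3t)$ are functions of $\Gamma Q$, and $\EE[\Gamma\mid\Gamma Q]=\Gamma Q$. Furthermore, $\hat F(\omega)=\Tr(\Gamma E_\omega)$ for a zero-one matrix $E_\omega$ with at most one nonzero entry in each row and column. Thus $\|E_\omega\|\le1$, and
\[
\EE\big|\EE[\hat F(\omega)\mid\Gamma Q]\big|^2=2\|QE_\omega\|_{\rm HS}^2\le2|P|.
\]
Lemma~\ref{lem:embed} now yields
\[
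\EE\big\|\EE[Z\mid\Gamma Q]\big\|^2\lesssim n^{-b-1}|P|\sum_{[\omega]\ge n_1}[\omega]^{-2\alpha}\lesssim n^{-b-1}J^{1-a}|P|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $\lambda_\star$ is a sum of three terms in $[0,1]$. It suffices to verify \eqref{infocond} with $\lambda$ equal to each nonzero term in turn. Every covariate below is multiplied by a small fixed constant to place it in the class. The measurement errors are zero except in case (ii). We write $\xi$ for an independent standard normal variable.

\emph{(i) The term $\lambda=N^{-1/(1+2\theta+p)}$.} Use Lemma~\ref{lem:hard} with
\begin{equation}\label{choice}
n_1=\lceil\lambda^{-p/d}\rceil,\qquad n_2=\lceil\lambda^{-(1-ap-bp)/(bd)}\rceil .
\end{equation}
Then $J\asymp\lambda^{-p}$, $n\asymp\lambda^{-(1-ap)/b}$ and $n^{-b}J^{-a}\asymp\lambda\asymp J^{-1/p}$. Let $\Pi$ project onto the first $J$ eigenvectors. Since $T_P\preceq T$, the left side of \eqref{infocond} is $O(NJ\lambda)=O(J^2\lambda^{-2\theta})$.

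\emph{(ii) The term $\lambda=(\varsigma^2/(Nm))^{1/(2+2\theta)}$.} Take $X(t)=\sqrt\lambda\,\xi$ and Gaussian measurement errors of variance $\varsigma^2$. Here $J=1$ and $\Tr T_P\lesssim\lambda^2|P|/\varsigma^2$. The left side of \eqref{infocond} is $O(Nm\lambda^2/\varsigma^2)=O(\lambda^{-2\theta})$.

\emph{(iii) Free strategies, with $\lambda=(Nm)^{-1/(1+2\theta+q)}$.} If $b\ge a$, use \eqref{choice}. If $b<a$, use $n_1=1$ and $n_2=\lceil\lambda^{-1/(bd)}\rceil$. In both cases,
\[
n^{-b}J^{-a}\asymp\lambda,\qquad Jn\asymp\lambda^{-q},\qquad n\lesssim1/\lambda .
\]
Lemma~\ref{lem:hard}(c) gives $\Tr T_P\lesssim\lambda J|P|/n$. Since $\sum_i|P_i|\le Nm$, the left side of \eqref{infocond} is $O(Nm\lambda J/n)=O(J^2\lambda^{-2\theta})$.

\emph{(iv) Capped strategies, with $\lambda=(Nm^b)^{-1/(2+2\theta)}$.} Take $W$ from Lemma~\ref{lem:hard} with $n_1=1$ and $n_2=\lceil(C_0m)^{1/d}\rceil$, where $C_0$ is a large constant. Let $z_0=\cL_{\cK}\cJ1$, so that $\|z_0\|\asymp1$. Put
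\[
H=\frac{\langle\cL_{\cK}\cJ W,z_0\rangle}{\|z_0\|^2},\qquad X=\cJ\big(W-H+\sqrt\lambda\,\xi\big).
\]
This covariate differs from $\cJ W$ by a fixed smooth function times a coefficient of bounded variance. The eigenvalue bounds shift by at most one index, so Lemma~\ref{lem:hard}(a) remains valid for it. The component of $Z$ along $z_0$ is $\sqrt\lambda\,\xi z_0$, and it is independent of the orthogonal component. Thus $z_0$ is an eigenvector of $T$ with eigenvalue $\asymp\lambda$. Let $\Pi$ project onto it.

By Lemma~\ref{lem:hard}(d), $\operatorname{Var}H\ge n^{-b}$. Let $|P|\le m$. By Lemma~\ref{lem:hard}(c), the values $W(3t)$, $t\in P$, explain only $O(n^{-b}m/n)$ of this variance, which is at most $n^{-b}/2$ for large $C_0$. Every linear combination of the values $X(t)$, $t\in P$, has the form
\[
U-cH+c\sqrt\lambda\,\xi,
\]
where $U$ is a linear combination of these $W(3t)$ and $c\in\mathbb R$. Its variance is at least $c^2n^{-b}/2$, and its covariance with $\xi$ is $c\sqrt\lambda$. So the conditional mean of $\xi$ has variance at most $2\lambda n^b$, and $\Tr(\Pi T_P)\lesssim\lambda^2m^b$. The left side of \eqref{infocond} is $O(N\lambda^2m^b)=O(\lambda^{-2\theta})$.

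\emph{(v) Passive strategies, with $\lambda=(Nm)^{-1/(2+2\theta)}$.} Divide $\sT$ into $\lceil\lambda^{-1/d}\rceil^d$ congruent cubes. The law of the points does not depend on the distribution of the data. Hence the interior $O$ of some cube receives at most $Nm\lambda$ evaluations in expectation, whatever that distribution is. Let $\psi$ be a fixed nonzero, nonnegative smooth bump, translated and dilated to have support in $O$. Take $X=\lambda^{-1/2}\xi\psi$.

The covariance has rank one and bounded trace. Also $\|\cL_{\cK}\psi\|\asymp\int\psi\asymp\lambda$: the upper bound follows from $\sup_t\|\cK_t\|<\infty$, and the lower bound from pairing with the constant function. Thus $\mu_1\asymp\lambda$ and $\Tr T_P\lesssim\lambda|P\cap O|$. With $J=1$, the left side of \eqref{infocond} is of order at most $Nm\lambda^2=\lambda^{-2\theta}$.
\end{proof}

\section*{Appendix A. Sobolev Inequalities}

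\begin{lemma}\label{lem:kernel}
We have $\sup_t\|\cK_t\|<\infty$. For each $J\ge1$ there is an orthogonal projection $\Pi$ on $\sW$, of rank at most $J$, with $\sup_t\|(I-\Pi)\cK_t\|^2\lesssim J^{1-a}$.
\end{lemma}

\begin{proof}
The first claim is the Sobolev embedding. For the second, fix a bounded extension operator from $\sW$ to the Sobolev space of order $\alpha$ on a torus containing $\sT$ in its interior. Let $n\ge0$ be the largest integer with $(2n+1)^d\le J$. Let $\ker\Pi$ consist of the functions whose extensions have zero Fourier coefficients for $|\omega|_\infty\le n$. For such $f$, the Cauchy--Schwarz inequality gives
\[
|f(t)|^2\lesssim\|f\|^2\sum_{|\omega|_\infty>n}[\omega]^{-2\alpha}\lesssim J^{1-a}\|f\|^2 .
\]
The reproducing property gives the result.
\end{proof}

\begin{lemma}\label{lem:embed}
Fix $\chi\in C_c^\infty((0,3)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot+j)=1$. For a real $1$-periodic trigonometric polynomial $W$, put $(\cJ W)(t)=\chi(3t)W(3t)$. Then
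\[
\|\cL_{\cK}\cJ W\|^2\asymp\sum_\omega[\omega]^{-2\alpha}|\hat W(\omega)|^2,\qquad
\|\cJ W\|^2\lesssim\sum_\omega[\omega]^{2\alpha}|\hat W(\omega)|^2,
\]
and $\|\cJ W\|_{\sL^2}\lesssim\|W\|_{\sL^2}$.
\end{lemma}

\begin{proof}
Fixed dilations, multiplication by $\chi$ and periodization of compactly supported functions are bounded on Sobolev spaces. This gives the last two bounds. For $f\in\sW$, let $\mathcal Mf$ be the periodization of $\chi\,f(\cdot/3)$. Then
\[
\langle\cL_{\cK}\cJ W,f\rangle=3^{-d}\int_{[0,1]^d}W\,\mathcal Mf .
\]
The map $\mathcal M$ is bounded from $\sW$ to the periodic Sobolev space of order $\alpha$, and it has the bounded right inverse $g\mapsto g(3\,\cdot)$. Taking the supremum over $\|f\|\le1$ proves the equivalence.
\end{proof}

\section*{Appendix B. Some Technical Lemmas}

The first lemma is a direct consequence of Oliveira's lower tail bound \cite[Theorem 3.1 of the arXiv version]{Ol}.

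\begin{lemma}\label{lem:oliveira}
Let $\xi\in\mathbb R^j$ have second moment matrix $\Sigma$, and suppose that $\EE(v^\top\xi)^4\le\rho(v^\top\Sigma v)^2$ for all $v$. Let $\hat\Sigma$ be the empirical second moment matrix of $n$ independent copies. There is $C_\rho\ge1$, depending only on $\rho$, such that $n\ge C_\rho(j+\log(1/\delta))$ implies $\PP\{\hat\Sigma\succeq\Sigma/2\}\ge1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:ls}
In the same setting, let $n\ge j$, and let $U$ be a square-integrable Hilbert-valued variable. Suppose that all linear functionals of $(\xi,U)$ have kurtosis at most $\rho$. Let $A\xi$ be the best linear predictor of $U$, and let $\hat A$ be a least squares fit from $n$ independent copies of $(\xi,U)$. Then, for a new copy $(\xi,U)$,
\[
\EE\big[\II_{\{\hat\Sigma\succeq\Sigma/2\}}\|U-\hat A\xi\|^2\big]\le(1+4\rho)\,\EE\|U-A\xi\|^2 .
\]
\end{lemma}

\begin{proof}
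Restrict to the range of $\Sigma$ and change coordinates so that $\Sigma=I$. Put $U'=U-A\xi$. Given the sample, the prediction error equals $\EE\|U'\|^2+\|\hat A-A\|_{\rm HS}^2$. On the stated event,
\[
\hat A-A=\Big(\frac1n\sum_{i=1}^nU_i'\xi_i^\top\Big)\hat\Sigma^{-1},\qquad\|\hat\Sigma^{-1}\|\le2 .
\]
The summands are independent and centered. As in \eqref{product}, each has expected squared Hilbert--Schmidt norm at most $\rho j\,\EE\|U'\|^2$. The result follows from $j\le n$.
\end{proof}

\end{document}
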